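\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\begin{document}
\title{Temporal Fair Division with Identical Days: Exact Ratios for Two Agents and Warm-Up Bounds for Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the allocation of indivisible goods to agents with additive valuations when the same goods arrive in every round and the cumulative allocation must stay fair. For two agents, Choi and Li showed that Temporal Envy-Freeness Up to Any Good (TEFX) and Temporal Maximin Share fairness (TMMS) can both be unattainable. They gave a $1/2$-TEFX algorithm and asked how far this ratio can be improved.

We settle the two-agent case. The optimal ratio is $1/\sqrt2$ for TEFX and $5/6$ for TMMS, and the two optima are incompatible: $\alpha$-TEFX and $\beta$-TMMS can be guaranteed together if and only if $\alpha\le1/\sqrt2$, $\beta\le5/6$ and $\beta(1+2\alpha)\le2$. Every such pair is attained in polynomial time.

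For $n\ge3$ agents no positive TEFX ratio is possible, so we require fairness only after a warm-up. Suppose that no single good carries almost all of the agents' normalized value. As $n\to\infty$, we show that $\sqrt{1-1/K}$ is the exact threshold for approximate EFX after a warm-up of just under $Kn$ rounds, for every integer $K\ge2$. An example shows that the assumption cannot be dropped.
\end{abstract}

\section{Introduction}
In temporal fair division, goods arrive over a known sequence of rounds, each good is assigned irrevocably on arrival, and the bundles accumulated so far must be fair after every round \cite{he,elkind,cookson}. For arbitrary arrivals, the strongest fairness notions cannot be approximated well. No positive fraction of envy-freeness up to any good (EFX) can be maintained, even for two agents \cite{choili}, and only a $1/n$ fraction of the maximin share (MMS) can be maintained for $n$ agents \cite{clt,chen}.

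Many schedules are repetitive, however: a supplier makes the same delivery each morning, or the same machine slots open each night. Choi and Li \cite{choili} studied this \emph{identical days} setting. They showed that exact temporal EFX (TEFX) and exact temporal MMS (TMMS) can each fail for two agents, and that two agents can always obtain $1/2$-TEFX. They left the best TEFX ratio as an open problem.

We address two questions about identical days:
\begin{itemize}
\item \textbf{Two agents}: Which approximations of TEFX and TMMS can be guaranteed, separately and together?
\item \textbf{Many agents}: When approximate EFX cannot hold from the first round, how soon can it start to hold?
\end{itemize}

\subsection{Our Contribution}
Table~\ref{tab} compares our results with the best earlier bounds that we know of.

In Section~\ref{sec:two}, we answer the first question completely. The ratio $1/2$ of \cite{choili} can be raised to $1/\sqrt2$ and no further, and the optimal TMMS ratio is $5/6$. We also determine the whole trade-off between them. For example, an algorithm with the optimal TMMS ratio can guarantee $7/10$-TEFX but no more. All the impossibilities hold with identical valuations, three rounds and three goods per round.

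In Section~\ref{sec:many}, we turn to the second question. With $n\ge3$ agents, a positive ratio cannot be guaranteed from round $n-2$ on. We call an instance $\eta$-spread if no good carries more than a $1-\eta$ fraction of the agents' average normalized value. For fixed $\eta>0$ and $\lambda>1$, we maintain $(\sqrt{1-1/\lambda}-o(1))$-EFX from round $\lambda n$ on such instances, as $n\to\infty$. We prove a bound that matches this as $\lambda$ rises to any integer $K\ge2$ and $\eta$ tends to $0$. Without the spread assumption, the guarantee is false.

\begin{table}
\centering
\caption{Optimal ratios under identical days; $\dagger$ marks an exact answer. The last row is for $\eta$-spread instances, with $n\to\infty$ and then $\eta\to0$. There $\lambda>1$ and $k=\lfloor\lambda\rfloor$.}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
 & Earlier & This paper\\ \hline
$n=2$, TEFX & $\ge1/2$; exact fails \cite{choili} & $1/\sqrt2$ $\dagger$ (Theorems~\ref{thm:neg}, \ref{thm:pos})\\ \hline
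$n=2$, TMMS & $\ge1/2$ \cite{clt}; exact fails \cite{choili} & $5/6$ $\dagger$ (Theorems~\ref{thm:neg}, \ref{thm:pos})\\ \hline
$n=2$, both & -- & trade-off $\beta(1+2\alpha)\le2$ $\dagger$\\ \hline
EFX from round $\lambda n$ & $\ge k/(k+1)$ (rotation) & $\ge\sqrt{\max\{1/3,\,1-1/\lambda\}}$ (Theorem~\ref{thm:manypos})\\
 & & $\le\sqrt{k/(k+1)}$ (Theorem~\ref{thm:manyneg})\\ \hline
\end{tabular}
\end{table}

\subsection{Related Works}
He et al.~\cite{he} showed that two agents who know the future can maintain envy-freeness up to one good (EF1). Elkind et al.~\cite{elkind} developed the temporal model and showed that TEFX allocations need not exist. Choi, Li and Teh \cite{clt} proved that temporal EF1 implies $1/n$-TMMS and that no better TMMS factor is possible for general arrivals. Chen \cite{chen} attained this factor for every $n$.

The closest work is that of Choi and Li \cite{choili}, whose $1/2$-TEFX result also appears in their paper on delayed allocation \cite{sched}. Our two-agent hard instances vary one value in their counterexample with values $3,1,0$. The easy case of our algorithm uses greedy cut-and-choose \cite{pr}, as theirs does, and swaps bundles in alternate rounds, a standard device in repeated allocation \cite{igarashi,cookson}. The improvement to $1/\sqrt2$ comes from the instances on which swapping fails.

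Repeated allocation has also been studied with final-round and ordinal guarantees \cite{igarashi,adams}, and static allocation of many copies of each good is studied in \cite{gmv}. Our many-agent algorithm forms groups by maximizing a potential in the style of Rosenthal \cite{rosenthal}; see \cite{bm} for fairness in congested assignment.

\section{Preliminaries}
There are agents $N=[n]$, rounds $1,\dots,T$, and a finite set $M$ of goods. Under \emph{identical days}, a fresh copy of every good in $M$ arrives in each round. Agent $i$ has a nonnegative additive valuation $v_i$ that gives all copies of a good the same value. An allocation assigns every copy to an agent in its arrival round. We write $A_i^t$ for the bundle of agent $i$ after round $t$, and $A^t=(A^t_1,\dots,A^t_n)$.

\begin{definition}[$\alpha$-EFX \cite{caragiannis,pr}]
$A^t$ is $\alpha$-EFX if $v_i(A_i^t)\ge\alpha\, v_i(A_j^t\setminus\{g\})$ for all $i,j\in N$ and all $g\in A_j^t$.
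\end{definition}

As in \cite{choili}, the removed good may have value zero. All our impossibility results also hold with strictly positive values, so they do not depend on this convention.

\begin{definition}[$\beta$-MMS \cite{budish}]
Let $\mu_i^t$ be the maximum, over all partitions of the goods of rounds $1,\dots,t$ into $n$ parts, of the value to $i$ of her least valuable part. $A^t$ is $\beta$-MMS if $v_i(A_i^t)\ge\beta\mu_i^t$ for all $i\in N$.
\end{definition}

\begin{definition}[Temporal Fairness]
An allocation is $\alpha$-TEFX (respectively, $\beta$-TMMS) if $A^t$ is $\alpha$-EFX (respectively, $\beta$-MMS) for every $t\in[T]$. It is $\alpha$-EFX \emph{from round $\tau$} if $A^t$ is $\alpha$-EFX whenever $\tau\le t\le T$.
\end{definition}

Throughout, $\alpha,\beta\in[0,1]$. The \emph{greedy split} of $M$ for a valuation $v$ takes the goods in nonincreasing order of value and adds each to the currently less valuable of two bundles. We call $g$ \emph{dominant} for $v$ if $v(g)>\frac34v(M)$.

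\begin{lemma}\label{lem:greedy}
Let $v(M)>0$, and let $(X,Y)$ be the greedy split, with $v(X)\ge v(Y)$.
\begin{enumerate}
\item[(a)] $v(Y)\ge v(X\setminus\{g\})$ for every $g\in X$.
\item[(b)] $v(Y)$ is at least $5/6$ of the two-agent maximin share of $M$ under $v$.
\item[(c)] If $g$ is dominant, then $X=\{g\}$. If no good is dominant, then $v(Y)\ge v(M)/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
The last good added to $X$ is its least valuable one, and $X$ was the poorer bundle just before. This gives (a). Csirik, Kellerer and Woeginger \cite{ckw} proved that with $m$ bundles, the poorest bundle of this greedy rule is worth at least $(3m-1)/(4m-2)$ times the optimum. Taking $m=2$ gives (b).

For (c), a dominant good is placed first and its bundle stays strictly richer. Suppose no good is dominant. If $|X|=1$, then $v(Y)\ge v(M)/4$. Otherwise (a) gives $v(Y)\ge v(X)/2$, so $v(Y)\ge v(M)/3$. \qed
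\end{proof}

\section{Identical Days with Two Agents}\label{sec:two}
Two agents can be made exactly equal after every even round by swapping bundles. This is not always wise. If one good is far more valuable than the rest, the agent who gets its third copy jumps ahead in round 3. Favoring the other agent in advance softens this jump but creates envy in round 2. We first measure this tension and then show that it is the only obstacle.

For $0<x\le1/3$, let $\mathcal I_x$ be the instance with two agents, identical valuations and $T=3$, in which each round brings a \emph{large} good of value $1$, a \emph{medium} good of value $x$ and a good of value $0$.

\begin{lemma}\label{lem:dich}
If $\mathcal I_x$ has an allocation that is $\alpha$-TEFX and $\beta$-TMMS, then at least one of the following holds:
\begin{align}
\alpha\le\frac1{1+2x}\quad&\text{and}\quad\beta\le\frac1{1+x},\label{eq:early}\\
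\alpha\le\frac12+x\quad&\text{and}\quad\beta\le\frac{1+2x}{1+3x}.\label{eq:late}
\end{align}
\end{lemma}
\begin{proof}
The maximin share is $1+x$ after round 2. After round 3 it is at least $1+3x$: put two large goods in one part and everything else in the other. Consider the bundles after round 2.

\textbf{Case 1: One agent has both large goods.} The other has value at most $2x$. Hence $\alpha\le2x\le\frac12+x$ and $\beta\le2x/(1+x)\le\frac12$, which gives \eqref{eq:late}.

\textbf{Case 2: Each has one large good, and one has both medium goods.} The other has value $1$, so $\beta\le1/(1+x)$. If $\alpha\le1/3$, then \eqref{eq:early} follows. Otherwise the large good of round 1 was allocated alone, since the agent without it had value at most $1/3$. So the medium good and the zero good of round 1 are in the same bundle. Removing that zero good after round 2 leaves value $1+2x$, which gives \eqref{eq:early}.

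\textbf{Case 3: Each has one large and one medium good.} After round 3, one agent has two large goods and a medium good, so her bundle is worth at least $2$ after removing that medium good. The other agent has value at most $1+2x$. This gives \eqref{eq:late}. \qed
\end{proof}

\begin{theorem}\label{thm:neg}
Suppose that $\alpha>1/\sqrt2$, or $\beta>5/6$, or $\beta(1+2\alpha)>2$. Then some two-agent identical days instance has no allocation that is both $\alpha$-TEFX and $\beta$-TMMS. This holds with identical, strictly positive valuations and $T=|M|=3$.
\end{theorem}
\begin{proof}
If $\alpha>1/\sqrt2$, take $x=(\sqrt2-1)/2$. Both bounds on $\alpha$ in Lemma~\ref{lem:dich} equal $1/\sqrt2$. If $\beta>5/6$, take $x=1/3$. The bounds on $\beta$ are $3/4$ and $5/6$. In the remaining case,
\[
\tfrac15\le\tfrac1\beta-1<\alpha-\tfrac12<\tfrac13 .
\]
Take $x$ strictly between the two middle terms. Then \eqref{eq:early} fails for $\beta$ and \eqref{eq:late} fails for $\alpha$.

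Each of the finitely many allocations of $\mathcal I_x$ thus strictly violates an inequality whose two sides are continuous in the values. The violations persist when $0$ is replaced by a sufficiently small positive value. \qed
\end{proof}

We now match this bound for arbitrary additive valuations. Fix a parameter
\[
\tfrac15\le c\le\tfrac{\sqrt2-1}{2}.
\]
The hard case is when one good $g$ is dominant for both agents. If some agent cares little about the remaining goods, she receives only copies of $g$. Her bundle then contains no cheap good whose removal would leave the envy intact. Otherwise she receives a carefully chosen part $S$ of the remaining goods in round 2. Algorithm~\ref{alg:two} gives the details.

\begin{algorithm}[h]
\caption{Returns a $(\frac12+c)$-TEFX and $\frac1{1+c}$-TMMS allocation for two agents}
\label{alg:two}
\textbf{Input}: An identical days instance with $v_1(M),v_2(M)>0$, and $c$
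\begin{algorithmic}[1]
\If{no good is dominant for both agents} \Comment{Case 1}
\State The cutter is an agent with no dominant good, if there is one, and agent 1 otherwise
\State The cutter forms her greedy split, and the other agent picks a preferred part
\State Use this allocation in odd rounds and the swapped allocation in even rounds
\Else
\State Let $g$ be the common dominant good and $R=M\setminus\{g\}$
\State Scale so that $v_1(g)=v_2(g)=1$, and let $x_i=v_i(R)$; relabel so that $x_1\le x_2$
\If{$x_1\le c$} \Comment{Case 2}
\State Agent 1 gets $g$ in odd rounds and nothing in even rounds
\Else \Comment{Case 3}
\If{some $h\in R$ has $v_1(h)\ge x_1/3$}
\State $S\gets\{h\}$
\Else
\State Add goods of $R$ to an empty set $S'$ until $v_1(S')\ge x_1/3$
\State $S\gets$ whichever of $S'$ and $R\setminus S'$ has the smaller value for agent 2
\EndIf
\State Agent 1 gets $g$ in odd rounds, $S$ in round 2, and $R$ in rounds $4,6,\dots$
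\EndIf
\State Agent 2 gets all other goods
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pos}
Let $\alpha\le1/\sqrt2$, $\beta\le5/6$ and $\beta(1+2\alpha)\le2$. For two agents under identical days, an allocation that is both $\alpha$-TEFX and $\beta$-TMMS can be computed in polynomial time.
\end{theorem}
\begin{proof}
Take $c=\max\{\frac15,\alpha-\frac12\}$. Then $\alpha\le\frac12+c$ and $\beta\le1/(1+c)$, so it suffices to prove these two ratios. If an agent values $M$ at zero, give everything to the other agent. Otherwise run Algorithm~\ref{alg:two}, which clearly takes polynomial time.

For a given agent and round, let $u$ be her value for her own bundle and $w$ her value for the other bundle. Call her \emph{content} if $w\le(1+2c)u$. A content agent has both guarantees, because $(\frac12+c)(1+2c)\le1$ and her maximin share is at most $(u+w)/2\le(1+c)u$. Since $c\ge1/5$, she is content whenever $5w\le7u$.

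\medskip\noindent\textbf{Case 1: No common dominant good.}
In round 1 the chooser has no envy, and the cutter has both guarantees by Lemma~\ref{lem:greedy}(a) and (b). Each agent $i$ also receives at least $v_i(M)/4$ in that round. This is clear for the chooser, and follows from Lemma~\ref{lem:greedy}(c) for a cutter with no dominant good. If both agents have dominant goods, these goods differ. The cutter then isolates hers and the chooser takes the rest, so the claim holds again.

After an even round the bundles are copies of each other. After round $2k+1\ge3$, agent $i$ has $u\ge(k+\frac14)v_i(M)$ and $w\le(k+\frac34)v_i(M)$. Hence $5w\le7u$.

\medskip
In the other two cases $x_1,x_2<1/3$. We use the following observation. After round $2k+1$, some part of any partition has at most $k$ copies of $g$, so
\begin{equation}\label{eq:mms}
\mu_i^{2k+1}\le k+(2k+1)x_i .
\end{equation}

\noindent\textbf{Case 2: $x_1\le c$.}
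After round $2k$, agent 1 has $u=k$ and $w=k(1+2x_1)$. After round $2k+1$, she has $u=k+1$ and $w\le(k+1)(1+2x_1)$. She is therefore always content.

Agent 2 has no envy after even rounds. After round $2k+1$, she has $u=k+(2k+1)x_2$, which is at least her maximin share by \eqref{eq:mms}. The other bundle consists of $k+1$ copies of $g$, so it is worth $k$ after removing any good. She has both guarantees exactly.

\medskip\noindent\textbf{Case 3: $x_1,x_2>c$.}
Write $s_i=v_i(S)$. If no good of $R$ is worth $x_1/3$ to agent 1, then $x_1/3\le v_1(S')<2x_1/3$. Consequently,
\begin{equation}\label{eq:S}
s_1\ge x_1/3,\qquad\text{and either } |S|=1 \text{ or } s_2\le x_2/2 .
\end{equation}
Round 1 is as in Case 2: agent 1 has no envy, and agent 2 has both guarantees exactly. For $k\ge1$, agent $i$ values the bundles as follows.
\[
\begin{array}{c|c|c}
\text{after round}&\text{bundle of agent 1}&\text{bundle of agent 2}\\ \hline
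2k& k+(k-1)x_i+s_i& k+(k+1)x_i-s_i\\
2k+1& k+1+(k-1)x_i+s_i& k+(k+2)x_i-s_i
\end{array}
\]

\emph{Agent 1.} After round $2k$,
\[
7u-5w=2k+(2k-12)x_1+12s_1\ge2-10x_1+4x_1>0 .
\]
After round $2k+1$, we have $u-w\ge1-3x_1>0$. So she is content in both rounds.

\emph{Agent 2.} She has no envy after round $2k$, since $s_2\le x_2$. After round $2k+1$,
\[
7u-5w=2k-5+(2k+19)x_2-12s_2 .
\]
If $k\ge2$, this is at least $11x_2-1>0$. If $k=1$ and $s_2\le x_2/2$, it is at least $15x_2-3>0$. In both situations she is content.

By \eqref{eq:S}, only $k=1$ with $|S|=1$ remains. Agent 1 then holds two copies of $g$ and one further good, so agent 2 values that bundle at most $2$ after removing any good. Agent 2 has $u\ge1+2x_2>2(\frac12+c)$, which gives the EFX ratio. By \eqref{eq:mms},
\[
u\ge\frac{1+2x_2}{1+3x_2}\,\mu_2^3\ge\frac56\,\mu_2^3\ge\frac{\mu_2^3}{1+c},
\]
which gives the MMS ratio. \qed
\end{proof}

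Taking $\beta=0$ or $\alpha=0$ in the two theorems answers the question of \cite{choili} for two agents, together with its analogue for maximin shares.

\begin{corollary}
For two agents under identical days, the optimal TEFX ratio is $1/\sqrt2$ and the optimal TMMS ratio is $5/6$. The best TMMS ratio that can be guaranteed with $1/\sqrt2$-TEFX is $2(\sqrt2-1)$. The best TEFX ratio that can be guaranteed with $5/6$-TMMS is $7/10$.
\end{corollary}

\section{Identical Days with Many Agents}\label{sec:many}
With three or more agents, a very valuable good cannot reach everyone quickly enough. The following observation adapts the argument of \cite{elkind,choili} for general arrivals.

\begin{proposition}\label{prop:zero}
For every $n\ge3$ and $\alpha>0$, some identical days instance with identical valuations has no allocation that is $\alpha$-EFX from round $n-2$.
\end{proposition}

A warm-up is therefore necessary. The natural baseline is \emph{rotation}, which gives the agents all the goods of a round in turn. It is $\frac{k}{k+1}$-EFX from round $kn$. We show that the true threshold is governed by the square root of this ratio, provided one good does not account for nearly everything.

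\begin{definition}[Spread Instance]
Let $\eta\in(0,1)$. An instance is $\eta$-spread if $v_i(M)>0$ for all $i\in N$, and every $g\in M$ satisfies
\[
\frac1n\sum_{i\in N}\frac{v_i(g)}{v_i(M)}\le1-\eta .
\]
\end{definition}

Our algorithm divides the agents into groups. Each group takes turns receiving one good, or one packet of goods of low average value. Consider a good with a group of size $s$. By round $t$, each member has at least $t/s-1$ copies, and at most $t/s$ copies remain after removing one. We split this rounding loss evenly between insiders and outsiders by discounting the good by about $\sqrt{1-s/\tau}$ when the agents choose their groups. Two groups have at most $n$ members in total, so their combined loss factor is about $\sqrt{1-n/\tau}$ at worst. The remaining work is to place goods that attract few agents.

\begin{theorem}\label{thm:manypos}
Let $q=\lfloor n^{1/5}\rfloor$ and $\eta\ge11/q$. For every $\eta$-spread identical days instance and every integer $\tau>n$, one can compute in polynomial time an allocation that is $\frac{\gamma}{1+8/q}$-EFX from round $\tau$, where
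\[
\gamma=\sqrt{\max\{1/3,\ 1-n/\tau\}} .
\]
\end{theorem}

The hypothesis forces $n$ to be large, and the result should be read asymptotically. The matching impossibility needs only two goods per round. At some point the poorest agent's value passes $K-1$, and one round later it must have jumped to $\alpha K$. The agents holding cheap goods are too numerous to follow this jump.

\begin{theorem}\label{thm:manyneg}
Let $K\ge2$ be an integer, $0<x\le1/5$, $n\ge8/x$ and $T>(K+1)n$. Suppose each round brings two goods, valued $1$ and $x$ by every agent. If
\[
\tau\le\frac{Kn}{1+3x}-1\qquad\text{and}\qquad\alpha^2\ge\frac{K-1+2x}{K},
\]
then no allocation is $\alpha$-EFX from round $\tau$.
\end{theorem}

This instance is $\frac{x}{1+x}$-spread, so the two theorems meet.

\begin{corollary}\label{cor:threshold}
Let $K\ge2$ be an integer.
\begin{enumerate}
\item[(a)] If $\alpha<\sqrt{1-1/K}$, there is $\lambda<K$ such that, for every $\eta>0$ and all large $n$, every $\eta$-spread instance has an allocation that is $\alpha$-EFX from round $\lceil\lambda n\rceil$.
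\item[(b)] If $\alpha>\sqrt{1-1/K}$, then for every $\lambda<K$ there is $\eta>0$ such that, for all large $n$, some $\eta$-spread instance has no such allocation.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), choose $\lambda\in(1,K)$ with $\sqrt{1-1/\lambda}>\alpha$ and apply Theorem~\ref{thm:manypos}. For (b), apply Theorem~\ref{thm:manyneg} with $x$ so small that $\alpha^2K\ge K-1+2x$ and $\lambda<K/(1+3x)$. \qed
\end{proof}

For $K=2$ the threshold is again $1/\sqrt2$, whereas rotation guarantees only $1/2$ before round $2n$. If Theorem~\ref{thm:manypos} held for all instances, it would give $1/\sqrt2-o(1)$ from round $2n-3$. It does not.

\begin{proposition}\label{prop:spread}
Let $n\ge1000$ and $T\ge2n-1$. Suppose each round brings two goods, valued $1$ and $1/(3n)$ by every agent. Then no allocation is $0.68$-EFX from round $2n-3$.
\end{proposition}

The proofs of both theorems and both propositions are in the appendix.

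\section{Discussion and Future Works}
For two agents under identical days, we have determined every achievable pair of TEFX and TMMS ratios. The worst case already occurs with identical valuations and three rounds. For many agents and spread instances, we have determined the EFX threshold for warm-ups just below each multiple $Kn$ with $K\ge2$.

Two gaps remain in the many-agent results. First, our bounds do not coincide for warm-ups strictly between consecutive multiples of $n$. Second, we do not know the optimal ratio without the spread assumption. From round $2n-3$ and for large $n$, it lies between $1/2$ and $0.68$. It would also be useful to find the exact ratios after a warm-up for small numbers of agents, starting with three.

\begin{thebibliography}{99}
\bibitem{adams} Adams, T., Segal-Halevi, E.: Perpetually fair assignments via balanced sequences of permutations. arXiv:2602.21687 (2026)
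\bibitem{bm} Bogomolnaia, A., Moulin, H.: Fair congested assignment problem. arXiv:2301.12163 (2023)
\bibitem{budish} Budish, E.: The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. J. Political Economy 119(6), 1061--1103 (2011)
\bibitem{caragiannis} Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A.D., Shah, N., Wang, J.: The unreasonable fairness of maximum Nash welfare. ACM Trans. Economics and Computation 7(3) (2019)
\bibitem{chen} Chen, T.: Temporal fair division: Simultaneous guarantees for goods and chores. arXiv:2611.23782 (2026)
\bibitem{sched} Choi, K.-W., Li, M.: Temporal fair division of indivisible goods with scheduling. arXiv:2601.12835 (2026)
\bibitem{choili} Choi, K.-W., Li, M.: Temporal fair division of indivisible goods with structured constraints. arXiv:2607.17224 (2026)
\bibitem{clt} Choi, K.-W., Li, M., Teh, N.: Temporal fair division of indivisible mixed manna: Tractable settings. arXiv:2608.20033 (2026)
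\bibitem{cookson} Cookson, B., Ebadian, S., Shah, N.: Temporal fair division. In: AAAI (2025)
\bibitem{ckw} Csirik, J., Kellerer, H., Woeginger, G.: The exact LPT-bound for maximizing the minimum completion time. Operations Research Letters 11(5), 281--287 (1992)
\bibitem{elkind} Elkind, E., Lam, A., Latifian, M., Neoh, T.Y., Teh, N.: Temporal fair division of indivisible items. In: AAMAS (2025). arXiv:2410.14593
\bibitem{gmv} Gorantla, P., Marwaha, K., Velusamy, S.: Fair allocation of a multiset of indivisible items. In: SODA (2023). arXiv:2202.05186
\bibitem{he} He, J., Procaccia, A.D., Psomas, A., Zeng, D.: Achieving a fairer future by changing the past. In: IJCAI (2019)
\bibitem{igarashi} Igarashi, A., Lackner, M., Nardi, O., Novaro, A.: Repeated fair allocation of indivisible items. In: AAAI (2024). arXiv:2304.01644
\bibitem{pr} Plaut, B., Roughgarden, T.: Almost envy-freeness with general valuations. SIAM J. Discrete Mathematics 34(2), 1039--1068 (2020)
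\bibitem{rosenthal} Rosenthal, R.W.: A class of games possessing pure-strategy Nash equilibria. International J. Game Theory 2, 65--67 (1973)
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:zero}}
Let $T=n-1$. Each round brings $n$ goods of value $1$ and one large good of value $B>n^2/\alpha$. Suppose an allocation is $\alpha$-EFX after rounds $n-2$ and $n-1$. At both times, some agent has no large good and hence has value below $n^2<\alpha B$. So at both times every large good is alone in its bundle.

After round $n-2$, the two agents without a large good share $n(n-2)\ge3$ unit goods. One of them has at least two, so the other's bundle is nonempty. Thus every bundle is nonempty, and the next large good cannot be alone. \qed

\subsection{Algorithm and Proof of Theorem~\ref{thm:manypos}}
The hypothesis gives $q\ge11$. Scale so that $v_i(M)=1$ for all $i$, and put $\bar v=\frac1n\sum_iv_i$. For integers $1\le s\le\tau$, define
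\[
d(s)=\frac{\lfloor\tau/s\rfloor}{\lfloor\tau/s\rfloor+1},\qquad
\theta(s)=\sqrt{d(s)},\qquad
f(s)=\frac{\theta(\max\{s,q\})}{\max\{s,q\}} .
\]
These functions are nonincreasing. We have $d(s)\ge\max\{\frac12,1-\frac s\tau\}$, and $d(s)\ge\frac23$ when $s\le\tau/2$. Also,
\begin{equation}\label{eq:floor}
\lfloor t/s\rfloor\ge d(s)\,t/s\qquad\text{for all }t\ge\tau .
\end{equation}
Indeed, $k=\lfloor t/s\rfloor$ satisfies $t/s<k+1$ and $k/(k+1)\ge d(s)$.

\medskip\noindent\textbf{Step 1: Packets.}
Each good with $\bar v(g)\ge1/q^2$ forms its own packet. Pack the other goods one at a time, closing a packet as soon as its $\bar v$-value reaches $1/q^2$. The last packet may fall short. Every packet with two or more goods has $\bar v$-value below $2/q^2$. The number $r$ of packets is at most $q^2+1$, so
\begin{equation}\label{eq:r}
rq\le n/q\qquad\text{and}\qquad rq^2\le2n/q .
\end{equation}

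\noindent\textbf{Step 2: Groups.}
Assign each agent $i$ a packet $P_i$. The agents assigned to $P$ form its \emph{group}, of size $n_P$. Choose the assignment to maximize
\[
\Phi=\prod_{i\in N}v_i(P_i)\cdot\prod_P\prod_{s=1}^{n_P}f(s).
\]
The maximum is positive. To compute it, find a maximum-product matching of the agents to the pairs $(P,s)$ with $s\in[n]$, using the weights $(v_i(P)f(s))^2$. These weights are rational for rational inputs. Since $f$ is nonincreasing, we may assume that each packet uses its first $n_P$ pairs.

Put
\[
\rho_i=v_i(P_i)f(n_{P_i}),\qquad\sigma_Q=\max\{n_Q,q\},\qquad\sigma_Q^+=\max\{n_Q+1,q\},
\]
and note that $\sigma_Q^+\le(1+1/q)\sigma_Q$. Moving $i$ to a packet $Q\ne P_i$ multiplies $\Phi$ by $v_i(Q)f(n_Q+1)/\rho_i$, so this factor is at most $1$. For $Q=P_i$, it is at most $1$ by monotonicity of $f$. Hence, for all $i$ and $Q$,
\begin{equation}\label{eq:eq}
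v_i(Q)\le\frac{\rho_i\,\sigma_Q^+}{\theta(\sigma_Q^+)}\le\sqrt2\,\rho_i\,\sigma_Q^+\le\sqrt2\,\rho_i(n_Q+q).
\end{equation}
Call a group a \emph{majority} if it has more than $n/2$ members.

\begin{lemma}\label{lem:groups}
(a) A packet $P$ with two or more goods has $n_P<2n/q$.
(b) If there is a majority group, its packet is a single good, and at least $2n/q$ agents lie outside it.
\end{lemma}
\begin{proof}
(a) Summing \eqref{eq:eq} over all packets and using \eqref{eq:r} gives $1\le\sqrt2\rho_i(n+rq)\le2n\rho_i$. Each member $i$ of the group of $P$ therefore has $v_i(P)\ge\rho_in_P\ge n_P/(2n)$. Thus $n_P^2/(2n^2)\le\bar v(P)<2/q^2$.

(b) The packet $P$ of a majority group is a single good by (a). Suppose fewer than $2n/q$ agents lie outside the group. Each member $i$ has $\rho_i\le1/n_P<2/n$. Summing \eqref{eq:eq} over $Q\ne P$ gives
\[
v_i(M\setminus P)\le\frac{2\sqrt2}{n}\Bigl(\frac{2n}q+rq\Bigr)\le\frac{6\sqrt2}q<\frac9q .
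\]
The outside agents contribute less than $2/q$ to $\bar v(M\setminus P)$. So $\bar v(M\setminus P)<11/q\le\eta$, which contradicts the spread assumption. \qed
\end{proof}

\noindent\textbf{Step 3: The schedule.}
For each packet $Z$ with $n_Z<q$, appoint $q^2$ agents as its \emph{helpers}. Choose them so that no agent helps two packets and no helper belongs to a majority group. This is possible by \eqref{eq:r} and Lemma~\ref{lem:groups}(b). There are at most $2n/q$ helpers in total, and each stays in her own group.

Give each packet $Q$ a row of $\sigma_Q$ seats. The first $\sigma_Q-n_Q$ seats are vacant. Next come the members of its group who are not helpers, and last come the members who are helpers. Successive copies of $Q$ go to the seats in cyclic order, starting at the first seat. Copies that land on vacant seats are dealt to the helpers of $Q$ in turn. This allocates every good and takes polynomial time.

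\medskip\noindent\textbf{Correctness.}
Fix a round $t\ge\tau$, distinct agents $i$ and $j$, and a good $g\in A_j^t$. Write $P=P_i$, $Q=P_j$ and $u=v_i(A_i^t)$. Seat $p$ of a row of length $\sigma$ has received $\lfloor(t+\sigma-p)/\sigma\rfloor$ copies, which is $\lfloor t/\sigma\rfloor$ or $\lceil t/\sigma\rceil$. By \eqref{eq:floor},
\begin{equation}\label{eq:own}
u\ge v_i(P)\lfloor t/\sigma_P\rfloor\ge\theta(\sigma_P)\,\rho_it\ge\rho_it/\sqrt2 .
\end{equation}

Suppose first that $i$ and $j$ both belong to a majority group. Then $A_j^t$ consists of copies of a single good, and $j$ has at most one more copy than $i$. Hence $u\ge v_i(A_j^t\setminus\{g\})$. From now on, assume they do not both belong to a majority group.

\begin{lemma}\label{lem:other}
$v_i(A_j^t\setminus\{g\})\le(1+2/q)\,t\,v_i(Q)/\sigma_Q+3u/q$.
\end{lemma}
\begin{proof}
If $j$ is not a helper and $Q$ is a single good, then $A_j^t\setminus\{g\}$ consists of at most $t/\sigma_Q$ copies of $Q$, and we are done.

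Otherwise, the seat $p$ of $j$ satisfies $\sigma_Q-p\le2n/q$. If $j$ is a helper, this holds because helpers sit last. If $Q$ has two or more goods, it holds because $\sigma_Q\le2n/q$ by Lemma~\ref{lem:groups}(a). Since $t>n$, her seat has received at most $(1+2/q)t/\sigma_Q$ copies of $Q$.

If $j$ helps a packet $Z$, she also holds at most $t/q^2+1\le3t/(2q^2)$ further copies of $Z$. Here $\sigma_Z^+=q$, so \eqref{eq:eq} gives $v_i(Z)\le\sqrt2\rho_iq$. By \eqref{eq:own}, these copies are worth at most $3u/q$ to $i$. \qed
\end{proof}

Let $s=\sigma_P$. Let $s'=\sigma_Q^+$ if $Q\ne P$, and $s'=\sigma_P$ if $Q=P$. We claim that
\begin{equation}\label{eq:rate}
\frac{t\,v_i(Q)}{\sigma_Q}\le\Bigl(1+\frac1q\Bigr)\frac{\rho_it}{\theta(s')}\le\Bigl(1+\frac1q\Bigr)\frac{u}{\theta(s)\theta(s')} .
\end{equation}
The first inequality follows from \eqref{eq:eq} if $Q\ne P$, and from the definition of $\rho_i$ if $Q=P$. The second follows from \eqref{eq:own}.

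Next, $s+s'\le n+q$ and $\min\{s,s'\}\le\tau/2$. If $Q=P$, this holds because the group is not a majority, so $s=s'\le n/2$. If $Q\ne P$, then $n_P\ge1$ and $n_P+n_Q\le n$. So either one of $s,s'$ equals $q$ and the other is at most $n$, or $s+s'\le n+1\le\tau$. The bounds on $d$ now give
\[
d(s)d(s')\ge\max\Bigl\{\frac13,\ 1-\frac{n+q}\tau\Bigr\}\ge\gamma^2-\frac qn\ge\gamma^2\Bigl(1-\frac3{q^4}\Bigr)\ge\frac{\gamma^2}{(1+1/q)^2}.
\]
Combining this with Lemma~\ref{lem:other} and \eqref{eq:rate}, and using $\gamma\le1$ and $q\ge11$, we obtain
\[
v_i(A_j^t\setminus\{g\})\le\Bigl[\Bigl(1+\frac2q\Bigr)\Bigl(1+\frac1q\Bigr)^2+\frac3q\Bigr]\frac u\gamma\le\Bigl(1+\frac8q\Bigr)\frac u\gamma .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:manyneg}}
Call the two goods \emph{large} and \emph{small}, and put $k=K-1$. Increasing $\tau$ only weakens the fairness requirement, so assume $\tau=\lfloor Kn/(1+3x)\rfloor-1$. Since $n\ge40$, we have $\tau\ge Kn/2$, and hence $\tau x\ge4K$. Also,
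\[
\alpha K\ge\sqrt{k(k+1)}\ge k+\tfrac25 .
\]
Suppose an allocation is $\alpha$-EFX from round $\tau$. Let $\ell_t$ be the smallest value of a bundle after round $t$.

\begin{lemma}\label{lem:jump}
If $\tau\le t<T$ and $\ell_t\ge k+x$, then $\ell_{t+1}\ge\alpha K$.
\end{lemma}
\begin{proof}
Let $j$ receive the large good of round $t+1$. If $A_j^{t+1}$ contains a small good, removing it leaves value at least $\ell_t+1-x\ge K$. Otherwise $A_j^t$ consists of more than $k$ large goods, so removing a good from $A_j^{t+1}$ again leaves at least $K$. Thus every agent has value at least $\alpha K$. \qed
\end{proof}

\begin{lemma}\label{lem:start}
$\ell_\tau<k+x$.
\end{lemma}
\begin{proof}
Otherwise $\ell_{\tau+1}\ge k+\frac25$ by Lemma~\ref{lem:jump}. After round $\tau+1$, an agent with $b$ large goods then holds small goods worth at least $\frac25(K-b)$. This is trivial for $b\ge K$, and follows from $k+\frac25-b\ge\frac25(K-b)$ for $b\le k$. Summing over the agents gives $(\tau+1)x\ge\frac25(Kn-\tau-1)$. Hence $\tau+1\ge Kn/(1+\frac52x)$, which contradicts the choice of $\tau$. \qed
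\end{proof}

After round $(K+1)n$, some agent has at least $K+1$ large goods, so $\ell_{(K+1)n}\ge\alpha K\ge k+x$. By Lemma~\ref{lem:start}, there is a round $s$ with $\tau\le s\le T-2$ and $\ell_s<k+x\le\ell_{s+1}$. Lemma~\ref{lem:jump} gives $\ell_{s+2}\ge\alpha K$.

Consider an agent who holds a small good after round $s$, and let $y$ be her value. Removing that good shows that $\alpha(y-x)\le\ell_s<k+x$. Therefore
\[
y<\frac{k+2x}{\alpha}\le\alpha K\le K .
\]
The small goods of the first $s$ rounds are worth $sx\ge4K$ in total, so there are at least five such agents. Only four goods arrive in rounds $s+1$ and $s+2$. One of these agents therefore still has value below $\alpha K$ after round $s+2$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:spread}}
Let $x=1/(3n)$, and again call the goods large and small. Suppose an allocation is $0.68$-EFX after rounds $2n-3$, $2n-2$ and $2n-1$. At each of these times, the small goods are worth less than $2/3$ in total and some agent has two large goods. Every agent thus has value at least $0.68$, and so holds a large good. Call an agent \emph{single} if she holds exactly one large good.

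After round $t\in\{2n-3,2n-2\}$, at least $2n-t\ge2$ agents are single. One of them has value below $4/3<2\cdot0.68$. So every agent who is not single holds exactly two large goods and nothing else. It follows that exactly three agents are single after round $2n-3$, and that exactly two of them, $a$ and $b$, are single after round $2n-2$.

The third agent has no small good, so her value after round $2n-3$ is $1$. At that time, $a$ and $b$ therefore have value at most $1/0.68+x$ each. After round $2n-2$, each has value at most $1/0.68+2x<1.472$. They then hold all the small goods, so their values sum to $8/3-2x>2.665$. Hence each has value above $1.193$, and in particular holds a small good.

Consider the large good of round $2n-1$. If it goes to neither $a$ nor $b$, its recipient has three large goods while one of $a$ and $b$ has value below $4/3$. This violates $0.68$-EFX. If it goes to $a$, say, then her bundle is worth more than $2.192$ after removing a small good. Agent $b$ has value below $1.473<0.68\cdot2.192$, which is again a violation. \qed

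\end{document}
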